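\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Feedback approximation for drift control of degenerate diffusions:\\ almost second-order averaged error estimates\\ for strongly convex costs}
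\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time discretization error of direct policy optimization for drift control of a possibly degenerate diffusion. The data are smooth, the coefficients are bounded, the control enters additively, the running cost is strongly convex in the control, and the control constraint is inactive. If only some coordinates are controlled, the volatility of the others must not depend on them. Under these assumptions the value function can have kinks and the optimal feedback can be discontinuous. We consider a Strang splitting with step $\tau$. It alternates one policy evaluation with one step of the uncontrolled dynamics, simulated with local Wasserstein error $O(\tau^3)$. We prove that the value optimized over all measurable feedback policies has error $O(\tau^2|\log\tau|^3)$ in $L^1_{\rm loc}$ and $O(\tau|\log\tau|)$ in the uniform norm. The resulting exponent $1+1/p$ in $L^p_{\rm loc}$ is optimal for this scheme among bounds that are uniform over the data. Up to the optimization tolerance, the averaged bound also holds for all sufficiently large neural networks, whatever their Lipschitz constants.
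\end{abstract}

\noindent\textbf{Keywords.} Stochastic optimal control; degenerate diffusions; feedback policies; Strang splitting; nonlinear adjoint method; error estimates.

\medskip
\noindent\textbf{MSC 2020.} Primary: 93E20, 65M15, 49M25. Secondary: 49L25, 65C30, 68T07.

\section{Introduction}

Direct policy learning solves a stochastic control problem by inserting a parametrized feedback into a time-stepping scheme and minimizing the simulated cost \cite{HE}. Each time step adds a policy evaluation to every simulated path, and often a new network to the model. The order of the scheme therefore has a direct effect on the cost of training. When the diffusion is degenerate, this order is hard to determine. The value function is only a viscosity solution of the Hamilton--Jacobi--Bellman (HJB) equation, and the optimal feedback may jump, even for smooth data.

Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} analyze the method on a fixed time grid, for possibly degenerate diffusions, with the error averaged over a random initial state. To return to continuous time they use a general bound of order $\tau^{1/4}$. Their experiments with Platen's scheme show order two, in a degenerate example as well. They point out that the classical weak error theory needs a smooth feedback, and they present the observation as empirical. This raises the question addressed here: can the optimized value be second-order accurate when the value function is not smooth?

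\medskip
The available error bounds fall into two families. The first requires little regularity and gives low orders. It includes the results on piecewise-constant policies \cite{Kry,JPR}, on monotone schemes \cite{BJ}, and on splitting for semilinear equations \cite{HLZ}. The closest result to ours is due to Bensoussan, Nguyen, Tran and Tu \cite{BNTT}. They split a viscous Hamilton--Jacobi equation with uniformly convex Hamiltonian into a heat step and a first-order step. For semiconcave initial data they obtain order $1/3$ in the uniform norm and order $1/2$ in $L^1$. Their data are less regular than ours, and their diffusion is a constant multiple of the Laplacian.

The second family gives high orders for smooth solutions. Strang splitting \cite{Str} has order two for equations of Burgers type as long as the solution keeps enough derivatives \cite{HLR}. In general, two is the highest order of a splitting with nonnegative steps \cite{She}. Filtered schemes \cite{BPR} combine high-order consistency with convergence to the viscosity solution, but do not give a high rate in the presence of singularities.

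Averaged norms are known to improve the rates for convex Hamilton--Jacobi equations. Lin and Tadmor \cite{LT} obtained first-order $L^1$ estimates in the inviscid case. The nonlinear adjoint method of Evans \cite{Eva}, applied to degenerate diffusions in \cite{CGMT}, gives another route to such bounds. Qi \cite{Qi} recently combined it with entropy estimates for the adjoint density, and obtained an averaged linear rate for vanishing viscosity with state-dependent degenerate diffusion.

\medskip
This paper shows that Strang splitting keeps its formal order in the averaged sense, up to a logarithmic factor, after singularities have formed. Let $v$ be the value function, and let $V^\tau$ be the value of the scheme with $N=T/\tau$ steps, optimized over all measurable feedback policies. Theorem~\ref{thm:main} gives
\[
 \|V^\tau-v(0,\cdot)\|_{L^1_{\rm loc}}\le C\tau^2(\log N)^3,
 \qquad
 \|V^\tau-v(0,\cdot)\|_{\infty}\le C\tau\log N .
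\]
We assume smooth data, bounded coefficients, an additive control with strongly convex cost, and an inactive control constraint. If all coordinates are controlled, the volatility is an arbitrary smooth bounded matrix field: its rank may vary and its columns need not commute. Partially controlled systems are covered under a triangularity condition. The uncontrolled dynamics must be simulated with local error $O(\tau^3)$. For fully controlled systems with scalar, additive or commutative noise, this takes a bounded number of operations per step. To our knowledge, no estimate of order two, even up to logarithms, was known for a class of degenerate second-order HJB equations with nonsmooth solutions. An example shows that both exponents are optimal.

The proof joins the HJB equation to its splitting by a family of equations with rapidly oscillating coefficients. The representation of a splitting as one equation with two clocks, followed by integrations by parts in time, comes from the work of Gy\"ongy and Krylov \cite{GK1,GK2} on linear equations. Here it reduces the error to the total variation in time of a single quantity, the mean commutator of the two steps along optimal trajectories. The new part is the bound on this variation. A maximum principle controls the Hessian in the directions of the noise. An entropy of the Hessian controls the third derivatives produced by a state-dependent volatility. The remaining fourth-order terms have a favorable sign or cancel.

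We do not treat controlled volatility, active constraints, or Platen's scheme itself. In particular, the radial target and gas storage examples of \cite{BCSW} lie outside our assumptions.

\medskip
Sections~\ref{sec:ct} and~\ref{sec:dt} describe the control problem and the scheme. Section~\ref{sec:conv} contains the convergence analysis, Section~\ref{sec:nn} its consequence for neural policies, and Section~\ref{sec:ex} the example.

\medskip\noindent\textbf{Notation.}
We write $|\cdot|$ for Euclidean and Frobenius norms, and $[\phi]$ for the Lipschitz constant of $\phi$. The space $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives. For a fixed $1\le k\le d$, we identify $\R^k$ with $\R^k\times\{0\}\subset\R^d$. The vector of the first $k$ coordinates of $x$ is $x'$, and $D'$ is the gradient in $x'$. Finally,
\[
 \chi(x):=\exp\big(-\sqrt{1+|x|^2}\big).
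\]

\section{Continuous-time setting}\label{sec:ct}

Let $w$ be an $m$-dimensional Brownian motion on a filtered probability space satisfying the usual conditions. Let $A\subset\R^k$ be compact and convex. For a progressively measurable $A$-valued control $\alpha$, the state and the value function are given by
\begin{gather*}
 \de y_r=\big(b(y_r)+\alpha_r\big)\de r+\sigma(y_r)\,\de w_r,\qquad y_t=x\in\R^d,\\
 v(t,x):=\inf_\alpha\E\Big[\int_t^Tf(y_r,\alpha_r)\,\de r+g(y_T)\Big].
\end{gather*}
We also fix a function $\beta:\R^d\to\R^k$. It is the part of the drift that the scheme will advance together with the control, and the choice $\beta=0$ is allowed. With $[f]_1$ the Lipschitz constant of $f$ in $x$, set
\[
 \gamma:=[\beta]+[b-\beta]+\tfrac12[\sigma]^2,\qquad K:=e^{\gamma T}\big([g]+T[f]_1\big).
\]

\begin{assumption}\label{ass:data}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item $b$, $\beta$, $\sigma$ and $Dg$ belong to $C_b^\infty$.
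\item The last $d-k$ rows of $\sigma$ do not depend on $x'$.
\item $f\in C_b^\infty(\R^d\times A)$, and $D_a^2f\ge\nu I$ for some $\nu>0$.
\item For $x\in\R^d$ and $|q|\le K+1$, the minimizer of $a\mapsto a\cdot q+f(x,a)$ over $A$ lies in the interior of $A$.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (ii) is void when $k=d$. It also holds for additive noise, and when the uncontrolled coordinates are exogenous factors. If $f(x,a)=\frac12|a|^2+f_0(x)$, then $K$ does not depend on $A$, and (iv) holds as soon as $A$ contains the ball of radius $K+2$. No lower bound on $\sigma\sigma^\top$ and no H\"ormander condition is imposed.
\end{remark}

Define the Hamiltonian
\[
 H(x,q):=\max_{a\in A}\big\{-(\beta(x)+a)\cdot q-f(x,a)\big\},\qquad q\in\R^k .
\]
By (iii), (iv) and the implicit function theorem, $H$ is smooth with bounded derivatives on $\{|q|\le K+1\}$. On this set $H_{qq}=(D_a^2f)^{-1}\ge cI$ for some $c>0$.

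Throughout, $c,C>0$ depend only on $T$, the dimensions, $\nu$, $\max_A|a|$, the constant $C_0$ of Assumption~\ref{ass:free} below, and the supremum norms of $b,\beta,\sigma,f,Dg$ and finitely many of their derivatives.

\section{Discrete-time setting and feedback control formulation}\label{sec:dt}

\subsection{The scheme}

Let $N\ge3$, $\tau:=T/N$ and $\ell:=\log N$. Let $(P_t)$ be the transition semigroup of the \emph{free dynamics}
\[
 \de x_r=(b-\beta)(x_r)\,\de r+\sigma(x_r)\,\de w_r ,
\]
and let $(Q_t)$ be the semigroup of the deterministic control problem,
\[
 Q_t\phi(x):=\inf\Big\{\int_0^tf(x_r,a_r)\,\de r+\phi(x_t)\ :\ \dot x_r=\beta(x_r)+a_r,\ x_0=x,\ a_r\in A\Big\}.
\]
We discretize $Q_t$ by the explicit midpoint rule with a constant control. With $\bar x:=x+\frac t2(\beta(x)+a)$, put
\[
 \Psi_t(x,a):=x+t\big(\beta(\bar x)+a\big),\qquad c_t(x,a):=t f(\bar x,a),
\]
and $\hat Q_t\phi(x):=\min_{a\in A}\{c_t(x,a)+\phi(\Psi_t(x,a))\}$. The free step is simulated by a Markov kernel $\hat P$.

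\begin{assumption}\label{ass:free}
There is $C_0\ge0$ such that $\|\hat P\phi-P_\tau\phi\|_\infty\le C_0\tau^3[\phi]$ for every Lipschitz function $\phi$.
\end{assumption}

\begin{remark}[Simulation of the free step]
Suppose that $k=d$ and that the columns $\sigma_j$ of $\sigma$ commute as vector fields, as they do for scalar or additive noise. Take $\beta=b-\frac12\sum_j(D\sigma_j)\sigma_j$. The free step is then the time-one flow of the vector field $\sum_j\Delta w^j\sigma_j$, where $\Delta w$ is the Brownian increment. One step of an explicit Runge--Kutta method of order five computes it with error at most $C|\Delta w|^6$, so Assumption~\ref{ass:free} holds. In other cases one needs exact simulation or substeps, which do not involve the policy.
\end{remark}

Let $\cG$ be the set of Borel maps from $\R^d$ to $A$. Set $\tau_0=\tau_N=\tau/2$, and $\tau_n=\tau$ for $0<n<N$. A policy $\alpha=(\alpha_0,\dots,\alpha_N)\in\cG^{N+1}$ defines a Markov chain by $Y_0=x$ and
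\begin{equation}\label{eq:scheme}
 Y_n^+=\Psi_{\tau_n}\big(Y_n,\alpha_n(Y_n)\big)\quad(n\le N),\qquad Y_{n+1}\sim\hat P(Y_n^+,\cdot)\quad(n<N).
\end{equation}
Its cost and the discrete value are
\[
 J^\tau(x,\alpha):=\E\Big[\sum_{n=0}^Nc_{\tau_n}\big(Y_n,\alpha_n(Y_n)\big)+g(Y_N^+)\Big],
 \qquad V^\tau(x):=\inf_{\alpha\in\cG^{N+1}}J^\tau(x,\alpha).
\]
The function $V^\tau$ is universally measurable \cite{BS}. If $b=\beta=0$ and $\sigma$ is constant, the chain \eqref{eq:scheme} is the Euler--Maruyama scheme with two end corrections: the first control step is halved, and a control half-step is added at the end.

\subsection{Reduction to the exact splitting}

Define the exact Strang iterates by
\[
 \bar U_N:=g,\qquad U_n:=Q_{\tau_n}\bar U_n\quad(n\le N),\qquad \bar U_n:=P_\tau U_{n+1}\quad(n<N).
\]
Thus $U_0=(Q_{\tau/2}P_\tau Q_{\tau/2})^Ng$. All these functions are $K$-Lipschitz, because
\[
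 [P_t\phi]\le e^{t([b-\beta]+[\sigma]^2/2)}[\phi],\qquad [Q_t\phi]\le e^{t[\beta]}\big([\phi]+t[f]_1\big).
\]
The following consistency estimate is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:mid}
Under Assumption~\ref{ass:data}, $\|\hat Q_t\phi-Q_t\phi\|_\infty\le Ct^3$ whenever $[\phi]\le K$ and $0<t\le T$.
\end{lemma}

Introduce the gaps
\[
 \Delta_n(x,a):=c_{\tau_n}(x,a)+\bar U_n\big(\Psi_{\tau_n}(x,a)\big)-\hat Q_{\tau_n}\bar U_n(x)\ge0 .
\]
They are continuous, $C\tau$-Lipschitz in $a$, and have minimum zero over $A$. By measurable selection \cite[Prop.~7.33]{BS}, there are $\alpha_n^*\in\cG$ with $\Delta_n(x,\alpha_n^*(x))=0$.

\begin{proposition}\label{prop:red}
Under Assumptions~\ref{ass:data} and~\ref{ass:free}, for every $x$ and every $\alpha\in\cG^{N+1}$,
\[
 \Big|J^\tau(x,\alpha)-U_0(x)-\sum_{n=0}^N\E\,\Delta_n\big(Y_n,\alpha_n(Y_n)\big)\Big|\le C\tau^2 .
\]
In particular, $\|V^\tau-U_0\|_\infty\le C\tau^2$.
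\end{proposition}

\begin{proof}
Write $a_n=\alpha_n(Y_n)$. Lemma~\ref{lem:mid} and Assumption~\ref{ass:free} give
\begin{align*}
 c_{\tau_n}(Y_n,a_n)+\bar U_n(Y_n^+)&=U_n(Y_n)+\Delta_n(Y_n,a_n)+O(\tau^3),\\
 \E\,U_{n+1}(Y_{n+1})&=\E\,\bar U_n(Y_n^+)+O(\tau^3).
\end{align*}
Take expectations and sum over $n$. The last claim follows from $\Delta_n\ge0$ and the choice $\alpha=\alpha^*$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

Assumption~\ref{ass:data} is in force throughout this section. Let $\omega$ be the $\tau$-periodic function equal to $1$ on $[-\tau/4,\tau/4)$ and to $-1$ on $[\tau/4,3\tau/4)$. For $\lambda\in[0,1]$, define the weights
\[
 \theta:=1+\lambda\omega,\qquad \mu:=1-\lambda\omega .
\]
They take values in $[0,2]$, have integral $T$ on $[0,T]$, and are invariant under $s\mapsto T-s$ outside a finite set. For $\kappa\in[0,1]$ and an independent $d$-dimensional Brownian motion $\bar w$, consider the dynamics
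\[
 \de y=\theta\big(\beta(y)+\alpha\big)\de r+\mu\,(b-\beta)(y)\,\de r+\sqrt\mu\,\big(\sigma(y)\,\de w+\sqrt\kappa\,\de\bar w\big),
\]
with running cost $\theta f$ and terminal cost $g$. Let $u^{\lambda,\kappa}(s,\cdot)$ be its value at time $T-s$. By dynamic programming,
\begin{equation}\label{eq:ends}
 u^{0,0}(T,\cdot)=v(0,\cdot),\qquad u^{1,0}(T,\cdot)=U_0 .
\end{equation}

\begin{lemma}\label{lem:basic}
There is a constant $K_2\le C$ such that, for all parameters, $[u^{\lambda,\kappa}(s,\cdot)]\le K$ and $D^2u^{\lambda,\kappa}\le(K_2-1)I$ in the sense of distributions. Moreover,
\[
 \|u^{\lambda,\kappa}-u^{\tilde\lambda,\tilde\kappa}\|_\infty\le C\big(|\lambda-\tilde\lambda|^{1/2}+|\kappa-\tilde\kappa|^{1/2}\big).
\]
\end{lemma}

\begin{proof}
These are the usual estimates obtained by keeping the control and the noise fixed \cite[Ch.~IV]{FS}. Let $y,y^\pm$ start from $x,x\pm e$. It\^o's formula and Gronwall's lemma give
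\[
 \E|y^\pm_r-y_r|^2\le e^{2\gamma T}|e|^2,\qquad \E|y_r^\pm-y_r|^4+\E|y_r^++y_r^--2y_r|^2\le C|e|^4 .
\]
The first inequality gives the Lipschitz bound. The second gives semiconcavity, on taking a control that is almost optimal at $x$. Changing the parameters changes the coefficients and the running cost uniformly by at most $C(|\lambda-\tilde\lambda|^{1/2}+|\kappa-\tilde\kappa|^{1/2})$, which gives the last bound.
\end{proof}

From now on we fix
\[
 \kappa:=N^{-4},\qquad \delta:=1-\lambda\in[N^{-4},1],\qquad u:=u^{\lambda,\kappa}.
\]
Thus $\mu\ge\delta$. Constants do not depend on $N$ or $\lambda$. Let $\sigma_1,\dots,\sigma_{m+d}$ be the columns of $(\sigma,\sqrt\kappa I)$, and put $X_j:=\sigma_j\cdot D$. Sums over $j$ run from $1$ to $m+d$. The generator of the free dynamics with the added noise is
\[
 \cA=X_0+\frac12\sum_jX_j^2 ,
\]
where $X_0$ is a vector field with coefficients in $C_b^\infty$. The function $u$ is a viscosity solution of
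\begin{equation}\label{eq:pde}
 \partial_su=\mu\,\cA u-\theta h,\qquad h:=H(x,D'u),\qquad u(0,\cdot)=g .
\end{equation}
Since $|Du|\le K$, we may multiply $H$ by a smooth cutoff in $q$ that equals one on $\{|q|\le K+\frac12\}$. The equation is then semilinear and uniformly parabolic, with smooth bounded coefficients between the jumps of $\omega$. By the classical theory \cite[Chs.~IV--V]{LSU} and uniqueness of viscosity solutions, $u$ is smooth in $x$. Its spatial derivatives of positive order are bounded, continuous in $s$, and piecewise $C^1$ in $s$. Schauder estimates for difference quotients also show that $u$ is $C^1$ in $\lambda$. We use these facts only qualitatively.

The linearization of \eqref{eq:pde} is
\[
 \cL:=\partial_s+\theta H_q\cdot D'-\mu\cA ,
\]
where $H_q$ is evaluated at $(x,D'u)$. For a smooth function $F$ of a vector-valued function $\Phi$,
\begin{equation}\label{eq:chain}
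 \cL F(\Phi)=DF(\Phi)\cdot\cL\Phi-\frac\mu2\sum_jD^2F(\Phi)(X_j\Phi,X_j\Phi).
\end{equation}
The estimates involve the following quantities:
\begin{gather*}
 M:=K_2I-D^2u\ge I,\qquad R:=\tr M,\qquad S:=1+|D'Du|,\qquad z_j:=D'X_ju,\\
 Z^2:=1+\sum_j|X_jDu|^2,\qquad \Xi^2:=\sum_j|X_jM|^2,\qquad \cC:=\cA h-H_q\cdot D'\cA u .
\end{gather*}
The last one is the commutator of the two steps of the splitting. With $z=(z_j)_j$, we have $1\le|M|\le R$, $S\le CR$ and $|z|\le CZ$.

\begin{lemma}[\textbf{Commutators}]\label{lem:comm}
We have
\begin{equation}\label{eq:LhLA}
 \cL h=-\mu\cC,\qquad \cL(\cA u)=-\theta\cC .
\end{equation}
Moreover $\cC=F(x,Du,z)$, where
\begin{equation}\label{eq:F}
 F(x,p,z)=\frac12\sum_jH_{qq}(x,p')z_j\cdot z_j+\sum_jF_j(x,p)\cdot z_j+F_0(x,p),
\end{equation}
and $F_0,F_j$ and their first two derivatives are bounded by $C$ for $|p|\le K$. In particular, $\cC\ge-C$. Finally,
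\begin{align}
 |\cL Du|&\le C(\theta+\mu Z),\label{eq:Lp}\\
 |\cL z|&\le C\theta S(1+|z|)+C\mu(\Xi+R),\label{eq:Lz}\\
 |\cL M|&\le C(\theta S^2+\mu\Xi+R),\label{eq:LM}\\
 \cL R&\ge c\,\theta S^2-C(\mu\Xi+R).\label{eq:LR}
\end{align}
\end{lemma}

\begin{proof}
For a linear differential operator $\cD$ in $x$, equation \eqref{eq:pde} gives
\begin{equation}\label{eq:LD}
 \cL(\cD u)=-\theta\big(\cD h-H_q\cdot D'\cD u\big)+\mu\,(\cD\cA-\cA\cD)u .
\end{equation}
The choice $\cD=\cA$ proves the second identity in \eqref{eq:LhLA}. The first follows from $\partial_sh=H_q\cdot D'(\mu\cA u-\theta h)$.

We next compute the first term of \eqref{eq:LD}. For a vector field $X=e\cdot D$ with $e\in C_b^\infty$, and smooth functions $\varphi(x)$ and $G(x,q)$,
\begin{align}
 X(D'\varphi)&=D'(X\varphi)-(D'e)^\top D\varphi,\label{eq:id1}\\
 X\big[G(x,D'u)\big]&=G_q\cdot D'Xu+G^X,\qquad G^X:=e\cdot G_x-G_q\cdot(D'e)^\top Du.\label{eq:id2}
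\end{align}
Call $X$ triangular if the last $d-k$ components of $e$ do not depend on $x'$. In that case $(D'e)^\top D\varphi$ involves only $D'\varphi$, and $G^X$ is a function of $(x,D'u)$. The fields $\partial_i$ are triangular, and so are the $X_j$ with $j\ge1$, by Assumption~\ref{ass:data}(ii).

Let $X,\tilde X$ be triangular. Apply $X$ to the identity $\tilde Xh=H_q\cdot D'\tilde Xu+H^{\tilde X}$. Use \eqref{eq:id2} with $G=H_q$ and $G=H^{\tilde X}$, and \eqref{eq:id1} with $\varphi=\tilde Xu$. The result is
\begin{equation}\label{eq:id3}
 X\tilde Xh-H_q\cdot D'X\tilde Xu=H_{qq}D'Xu\cdot D'\tilde Xu+G_1\cdot D'Xu+G_2\cdot D'\tilde Xu+G_0 ,
\end{equation}
where $G_0,G_1,G_2$ are smooth functions of $(x,D'u)$ with bounded derivatives. Formula \eqref{eq:F} follows from \eqref{eq:id3} with $X=\tilde X=X_j$ and from \eqref{eq:id2} with $X=X_0$. The lower bound on $\cC$ follows from $H_{qq}\ge cI$.

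For the second term of \eqref{eq:LD}, write commutators with brackets and use
\[
 [\cD,X_j^2]=2X_j[\cD,X_j]+[[\cD,X_j],X_j].
\]
Suppose that $\cD$ has coefficients in $C_b^\infty$ and no zero-order term. Its commutator with a vector field has the same properties and no higher order. Hence $|[\cD,\cA]u|\le CZ$ if $\cD$ has order one, and $|[\cD,\cA]u|\le C(\Xi+R)$ if $\cD$ has order two.

Now \eqref{eq:Lp} follows by taking $\cD=\partial_i$, and \eqref{eq:Lz} by taking $\cD=\partial_iX_j$ with $i\le k$. The choice $\cD=\partial_i\partial_l$ gives
\[
 \cL M_{il}=\theta\big(H_{qq}D'\partial_iu\cdot D'\partial_lu+O(S)\big)+\mu\,O(\Xi+R).
\]
This proves \eqref{eq:LM} and, after taking the trace, \eqref{eq:LR}.
\end{proof}

The two identities in \eqref{eq:LhLA} have the same source term. This yields a pointwise bound on the Hessian in the directions of the noise, although the coefficients oscillate in time.

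\begin{lemma}[\textbf{Directional Hessian bound}]\label{lem:dir}
We have $\sum_j\sigma_j\cdot M\sigma_j\le C/\delta$. Consequently,
\begin{equation}\label{eq:dir}
 Z^2\le\frac{CR}\delta,\qquad 1+|z|^2\le\frac{CS}\delta,\qquad R\le CN^8 .
\end{equation}
\end{lemma}

\begin{proof}
Set $\psi:=\cA u-\frac2\delta h$. By \eqref{eq:LhLA},
\[
 \cL\psi=\Big(\frac{2\mu}\delta-\theta\Big)\cC\ge-\frac C\delta ,
\]
because the coefficient lies in $[0,4/\delta]$ and $\cC\ge-C$. Also $\psi(0,\cdot)\ge-C/\delta$. The maximum principle gives $\psi\ge-C/\delta$. Since $h$ is bounded and $\cA u=-\frac12\sum_j\sigma_j\cdot M\sigma_j+O(1)$, the first claim follows.

The matrix $M$ is positive, so $(M\sigma_j)_i^2\le M_{ii}\,\sigma_j\cdot M\sigma_j$. We have $X_jDu=-M\sigma_j+O(1)$ and $z_j=-(M\sigma_j)'+O(1)$. Summing over $i\le d$ gives the bound on $Z$, and summing over $i\le k$ gives the bound on $z$. Finally, the last $d$ columns contribute $\kappa R$ to the sum, so $R\le C/(\kappa\delta)\le CN^8$.
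\end{proof}

We now integrate along optimal trajectories. Let $\zeta\ge0$ be smooth with compact support. Start the diffusion with generator $\mu\cA-\theta H_q\cdot D'$ from the measure $\zeta\,\de x$, and let $\rho(s,\cdot)$ be its density at time $T-s$. The mass of $\rho(s,\cdot)$ is constant, and $\rho(T,\cdot)=\zeta$. By It\^o's formula,
\begin{equation}\label{eq:adj}
 \frac{\de}{\de s}\int\psi\rho\,\de x=\int(\cL\psi)\rho\,\de x
\end{equation}
between the jumps of $\omega$, for smooth $\psi$ with bounded derivatives. We write
\[
 \av\psi:=\int_0^T\!\!\int\psi\rho\,\de x\,\de s,\qquad \Gamma(s):=\int\cC(s,x)\rho(s,x)\,\de x .
\]

\begin{lemma}[\textbf{Integrated estimates}]\label{lem:int}
If $\zeta\le\chi$, then
\[
 \sup_s\int R\rho\,\de x\le C,\qquad \av{\theta S^2}+\av{\mu\,\Xi^2/R}+\av{\mu RZ^2}\le C\ell^2 .
\]
\end{lemma}

\begin{proof}
In the variable $t=T-s$, the density solves
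\[
 \partial_t\rho=\mu\cA^*\rho+\theta H_q\cdot D'\rho+\theta\big(\tr H_{qx'}+\tr(H_{qq}D'D'u)\big)\rho .
\]
The last bracket is at most $C$, by semiconcavity. Since $|D\chi|+|D^2\chi|\le C\chi$, the function $e^{Ct}\chi$ is a supersolution. Thus $\rho\le C\chi$, and
\[
 \int R\rho\,\de x\le C\int(K_2d-\Delta u)\chi\,\de x=C\int(K_2d\,\chi+Du\cdot D\chi)\,\de x\le C .
\]

Put $I_1:=\av{\theta S^2}$ and $I_2:=\av{\mu\Xi^2/R}$, which are finite. By Cauchy--Schwarz, $\av{\mu\Xi}\le C\sqrt{I_2}$. Integrating \eqref{eq:LR} by means of \eqref{eq:adj}, we find
\begin{equation}\label{eq:I1}
 I_1\le C\big(1+\sqrt{I_2}\big).
\end{equation}
For an estimate in the other direction, consider $G(M):=|M|(1+\log|M|)\ge0$. The Hessian of $G$ has eigenvalue $1/|M|$ in the radial direction and $(2+\log|M|)/|M|$ in the others. It is therefore at least $1/R$. By \eqref{eq:dir}, $|DG(M)|\le C\ell$. Hence \eqref{eq:chain} and \eqref{eq:LM} give
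\[
 \cL G(M)\le C\ell\,(\theta S^2+\mu\Xi+R)-\frac{\mu\,\Xi^2}{2R}.
\]
At $s=0$ we have $G(M)\le C$, and at $s=T$ we have $G(M)\ge0$. Using \eqref{eq:adj} and \eqref{eq:I1}, we get $I_2\le C\ell(1+\sqrt{I_2})$. Therefore $I_2\le C\ell^2$ and $I_1\le C\ell$.

For the third integral, \eqref{eq:chain} and \eqref{eq:Lp} give
\[
 \cL|Du|^2\le C(\theta+\mu Z)-\mu(Z^2-1)\le C-\frac\mu2Z^2 .
\]
By the product rule, \eqref{eq:LM} and Young's inequality,
\begin{align*}
 \cL\big(R|Du|^2\big)&=|Du|^2\cL R+R\,\cL|Du|^2-\mu\sum_j(X_jR)\big(X_j|Du|^2\big)\\
 &\le C(\theta S^2+R+\mu\Xi Z)-\frac\mu2RZ^2\\
 &\le C\Big(\theta S^2+R+\frac{\mu\,\Xi^2}R\Big)-\frac\mu4RZ^2 .
\end{align*}
The function $R|Du|^2$ is nonnegative, and is at most $C$ at $s=0$. Hence $\av{\mu RZ^2}\le C(1+I_1+I_2)$.
\end{proof}

\begin{lemma}[\textbf{Variation of the mean commutator}]\label{lem:bv}
If $\zeta\le\chi$, then
\[
 \int_0^T\Big|\frac{\de\Gamma}{\de s}\Big|\,\de s\le\frac{C\ell^2}\delta .
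\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:chain} to the function $F$ of \eqref{eq:F}, with $\Phi=(x,Du,z)$. The first two derivatives of $F$ in $(x,p)$ are bounded by $C(1+|z|)^2$. The derivative $F_z$ and the mixed derivatives are bounded by $C(1+|z|)$, and $F_{zz}\ge cI$.

We have $|\cL x|\le C(\theta+\mu)$. By \eqref{eq:Lp} and \eqref{eq:Lz}, the first term of \eqref{eq:chain} is at most
\[
 C\theta S(1+|z|)^2+C\mu\big(Z^3+Z\Xi+ZR\big).
\]
For the second term, put $\Upsilon^2:=\sum_j|X_jz|^2$. Since $|X_jx|+|X_jDu|\le CZ$,
\[
 \sum_jD^2F(\Phi)(X_j\Phi,X_j\Phi)\ge c\Upsilon^2-CZ^2\Upsilon-CZ^4\ge-CZ^4 .
\]
Combining these bounds with \eqref{eq:dir} and $Z\Xi\le RZ^2+\Xi^2/R$, we obtain
\[
 \cL\cC\le\frac C\delta\Big(\theta S^2+\mu RZ^2+\frac{\mu\,\Xi^2}R\Big).
\]
By \eqref{eq:adj} and Lemma~\ref{lem:int}, the positive variation of $\Gamma$ is at most $C\ell^2/\delta$. The function $\Gamma$ is continuous, with $\Gamma(0)\le C$ and $\Gamma(T)\ge-C$. Its negative variation therefore exceeds its positive variation by at most $C$.
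\end{proof}

These lemmas lead to the main theorem.

\begin{theorem}[\textbf{Error estimate}]\label{thm:main}
Under Assumptions~\ref{ass:data} and~\ref{ass:free}, there is a constant $C$ such that, for all $N\ge3$,
\begin{align}
 \int_{\R^d}|V^\tau(x)-v(0,x)|\,\chi(x)\,\de x&\le C\tau^2(\log N)^3,\label{eq:L1}\\
 \sup_{x\in\R^d}|V^\tau(x)-v(0,x)|&\le C\tau\log N.\label{eq:Linf}
\end{align}
Consequently, for $1\le p\le\infty$,
\[
 \|V^\tau-v(0,\cdot)\|_{L^p(\chi\,\de x)}\le C\tau^{1+1/p}(\log N)^{1+2/p}.
\]
The same bounds hold for the exact splitting $U_0$.
\end{theorem}

\begin{remark}[Role of the average]
The average enters only through the bound on $\int R\rho\,\de x$. The Hessian of a Lipschitz semiconcave function is a locally finite measure, so this bound survives the formation of kinks. Section~\ref{sec:ex} shows that near a kink the pointwise error can be of order $\tau$, up to a logarithm. We do not know whether the logarithms in the theorem can be removed.
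\end{remark}

\begin{remark}[Lie--Trotter splitting]
The proof of \eqref{eq:Linf} uses only that the primitive of $\omega$ is $O(\tau)$ and vanishes at $T$. After a shift of $\omega$, with the weights of the control problem read in reversed time, it gives the same bound for $(P_\tau Q_\tau)^Ng$. For smooth data satisfying Assumption~\ref{ass:data}, this raises the uniform order $1/3$ of \cite{BNTT} to one, up to a logarithm.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\omega_1(s):=\int_0^s\omega$ and $\omega_2(s):=\int_0^s\omega_1$. Both functions vanish at all multiples of $\tau$, and
\[
 |\omega_1|\le\tau/4,\qquad |\omega_2|\le\tau^2/16 .
\]
Differentiating \eqref{eq:pde} in $\lambda$ shows that $\dot u:=\partial_\lambda u$ solves
\[
 \cL\dot u=-\omega(\cA u+h),\qquad \dot u(0,\cdot)=0 .
\]
Put $E(s):=\int(\cA u+h)\rho\,\de x$. Since $\theta+\mu=2$, equations \eqref{eq:LhLA} and \eqref{eq:adj} give $\de E/\de s=-2\Gamma$. Apply \eqref{eq:adj} to $\dot u$ and integrate by parts twice in $s$. There are no boundary terms, so
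\begin{equation}\label{eq:key}
 \int\dot u(T,x)\zeta(x)\,\de x=-\int_0^T\omega E\,\de s=-2\int_0^T\omega_1\Gamma\,\de s=2\int_0^T\omega_2\frac{\de\Gamma}{\de s}\,\de s .
\end{equation}

If $0\le\zeta\le\chi$, Lemma~\ref{lem:bv} bounds the last expression in absolute value by $C\tau^2\ell^2/\delta$. Taking the supremum over such $\zeta$, separately for the positive and negative parts of $\dot u$, we obtain
\begin{equation}\label{eq:d1}
 \int|\dot u(T,x)|\,\chi(x)\,\de x\le\frac{C\tau^2\ell^2}{1-\lambda}.
\end{equation}

Next let $\zeta$ be any smooth probability density with compact support. Since $h$ is bounded, \eqref{eq:LhLA} and \eqref{eq:adj} give $\av{\mu\cC}\le C$. With $\cC\ge-C$ and $\mu\ge\delta$, this implies $\av{|\cC|}\le C/\delta$. The third expression in \eqref{eq:key} then yields
\begin{equation}\label{eq:d2}
 \|\dot u(T,\cdot)\|_\infty\le\frac{C\tau}{1-\lambda}.
\end{equation}

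Integrate \eqref{eq:d1} and \eqref{eq:d2} over $\lambda\in[0,1-N^{-4}]$. The integral of $(1-\lambda)^{-1}$ is $4\ell$. By Lemma~\ref{lem:basic} and \eqref{eq:ends},
\[
 \|u^{0,\kappa}(T,\cdot)-v(0,\cdot)\|_\infty+\|u^{1-N^{-4},\kappa}(T,\cdot)-U_0\|_\infty\le CN^{-2}.
\]
This proves \eqref{eq:L1} and \eqref{eq:Linf} for $U_0$. Proposition~\ref{prop:red} transfers them to $V^\tau$, and H\"older's inequality gives the $L^p$ bound.
\end{proof}

\section{Neural-network algorithm}\label{sec:nn}

Let $\hat\cG_1\subset\hat\cG_2\subset\cdots\subset\cG$ be classes of networks. We assume that their union is dense in $\cG$ for the $L^1(\pi)$ distance, for every probability measure $\pi$ on $\R^d$. This holds for sigmoidal networks with one hidden layer of increasing width, followed by the projection onto $A$ \cite{Hor}. Let $\xi$ be a random initial state with a density bounded by $C_\xi\chi$. Any bounded density with compact support is allowed.

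We use the global training procedure of \cite{HE,BCSW}, with \eqref{eq:scheme} as the simulator.

\begin{algo}\label{algo}
Given a size $\Theta$ and a tolerance $\eta>0$, find $\hat\alpha\in(\hat\cG_\Theta)^{N+1}$ such that
\[
 \E J^\tau(\xi,\hat\alpha)\le\inf_{\alpha\in(\hat\cG_\Theta)^{N+1}}\E J^\tau(\xi,\alpha)+\eta ,
\]
and return $\hat V:=J^\tau(\cdot,\hat\alpha)$.
\end{algo}

\begin{corollary}[\textbf{Convergence}]
Under Assumptions~\ref{ass:data} and~\ref{ass:free}, for each $N\ge3$ there is $\Theta_N$ such that, for all $\Theta\ge\Theta_N$, every output of Algorithm~\ref{algo} satisfies
\[
 \E|\hat V(\xi)-v(0,\xi)|\le C(1+C_\xi)\,\tau^2(\log N)^3+\eta .
\]
\end{corollary}

\begin{proof}
We first construct a good network policy, forward in time. Start the chain from $\xi$. The law of $Y_n$ depends only on $\alpha_0,\dots,\alpha_{n-1}$. By density, we can choose a network $\alpha_n$ with $\E|\alpha_n(Y_n)-\alpha_n^*(Y_n)|\le\tau^2$. Then $\E\Delta_n(Y_n,\alpha_n(Y_n))\le C\tau^3$.

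Choose $\Theta_N$ so that $\hat\cG_{\Theta_N}$ contains these $N+1$ networks. For $\Theta\ge\Theta_N$, Proposition~\ref{prop:red} gives $\E[\hat V(\xi)-U_0(\xi)]\le C\tau^2+\eta$. It also gives $\hat V-U_0\ge-C\tau^2$ everywhere. Hence $\E|\hat V(\xi)-U_0(\xi)|\le C\tau^2+\eta$, and we conclude with \eqref{eq:L1} for $U_0$.
\end{proof}

\begin{remark}
The bound does not deteriorate as the networks become larger or steeper. We do not estimate $\Theta_N$, or the work needed to reach the tolerance $\eta$. The corollary concerns the computed value. It makes no claim about the cost of applying $\hat\alpha$ to the continuous-time system.
\end{remark}

\section{An example: optimality of the exponents}\label{sec:ex}

Take $d=k=m=1$, $T=2$, $b=\beta=0$, $f(x,a)=a^2/2$ and $\sigma=\sqrt\eps$, with $0\le\eps\le1$. Fix a smooth function $g$ with $g(x)\ge-|x|$ everywhere and $g(x)=-|x|$ for $|x|\ge1$. Let $A=[-[g]-2,[g]+2]$ and $\hat P=P_\tau$. Assumptions~\ref{ass:data} and~\ref{ass:free} hold uniformly in $\eps$. For $\eps=0$ we have $v(0,x)=-1-|x|$, and the optimal feedback jumps at the origin.

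\begin{proposition}\label{prop:sharp}
Let $\eps=\tau/(64\log N)$. For all sufficiently large $N$,
\[
 V^\tau(x)-v(0,x)\ge\eps/10\qquad\text{for }|x|\le\eps .
\]
Hence $\|V^\tau-v(0,\cdot)\|_{L^p(-1,1)}\ge c\,(\tau/\log N)^{1+1/p}$ for every $1\le p\le\infty$.
\end{proposition}

\begin{proof}
The Hopf--Cole formula gives $e^{-v(0,x)/\eps}=\E\,e^{-g(x+\sqrt\eps w_2)/\eps}$. Restrict this expectation to the two events $\pm(x+\sqrt\eps w_2)\ge1$ and shift the Gaussian variable. This gives
\[
 e^{-v(0,x)/\eps}\ge e^{1/\eps}\sum_\pm e^{\pm x/\eps}\,\PP\big(\pm x+2+\sqrt\eps w_2\ge1\big).
\]
Both probabilities tend to one, uniformly for $|x|\le\eps$. Therefore
\begin{equation}\label{eq:vup}
 v(0,x)\le-1-|x|-\eps\log(1+e^{-2})+o(\eps),\qquad|x|\le\eps .
\end{equation}

We now bound the scheme from below. With $\varsigma:=\sqrt{\eps\tau}$, the free step maps $-|y|$ to $-|y|-r(y)$, where $r(y)=2\,\E(\varsigma w_1-|y|)_+$. For large $N$,
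\[
 r(y)\le\varsigma\le\tau/16\quad\text{for all }y,\qquad r(y)\le2\varsigma e^{-\tau/(32\eps)}=2\varsigma N^{-2}\quad\text{for }|y|\ge\tau/4 .
\]
For $t\in\{\tau/2,\tau\}$, we have
\[
 \frac{(y-x)^2}{2t}-|y|\ge\frac{(|y|-|x|-t)^2}{2t}-|x|-\frac t2 .
\]
If $|y|\le t/2$, the first term on the right is at least $t/8\ge\tau/16\ge r(y)$. If $|y|>t/2$, then $r(y)\le2\varsigma N^{-2}$. It follows that
\[
 \hat Q_tP_\tau(-|\cdot|)\ge-|\cdot|-\frac t2-2\varsigma N^{-2}.
\]
Also $\hat Q_{\tau/2}g\ge-|\cdot|-\tau/4$. Backward induction and $\sum_n\tau_n=2$ give
\[
 V^\tau(x)\ge-1-|x|-2\varsigma/N=-1-|x|-o(\eps).
\]
Compare with \eqref{eq:vup}, and note that $\log(1+e^{-2})>1/10$.
\end{proof}

The constant in Theorem~\ref{thm:main} is uniform in $\eps$, so the exponent $1+1/p$ cannot be increased in that theorem. For $p=\infty$ a single problem suffices. Add a frozen coordinate $x_2$ and take $\sigma(x)=(\sin x_2,0)^\top$. Every value of $\eps$ then occurs on some line $\{x_2=\text{const}\}$, and the uniform error is at least $c\tau/\log N$. Thus second-order accuracy holds on average but can fail uniformly.

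\appendix
\section{Proof of Lemma~\ref{lem:mid}}\label{app}

Both operators are nonexpansive in the supremum norm. After mollification we may therefore assume that $\phi$ is smooth. For a constant control $a$, the pair $(\Psi_t,c_t)$ is the explicit midpoint approximation of the system $\dot x=\beta(x)+a$, $\dot c=f(x,a)$. Its error is $O(t^3)$, uniformly in $(x,a)$. Hence $Q_t\phi\le\hat Q_t\phi+Ct^3$, and it remains to show that some constant control is optimal up to $O(t^3)$.

An optimal control $(a_r)$ for $Q_t\phi(x)$ exists, because $A$ is compact and convex, the dynamics are affine in $a$, and $f$ is convex in $a$. Let $(x_r)$ be its trajectory. By Pontryagin's principle, $a_r$ minimizes $a\cdot p_r'+f(x_r,a)$ over $A$ for almost every $r$, where
\[
 \dot p_r=-D\beta(x_r)^\top p_r'-D_xf(x_r,a_r),\qquad p_t=D\phi(x_t).
\]
Both $x_r$ and $p_r$ are $C$-Lipschitz in $r$. By strong convexity, the minimizer is a Lipschitz function of $(x_r,p_r')$. We may thus take $r\mapsto a_r$ to be $C$-Lipschitz.

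Let $\bar a\in A$ be its mean over $[0,t]$, and let $(\bar x_r)$ be the corresponding trajectory. The function $r\mapsto\int_0^r(a_s-\bar a)\,\de s$ is $O(t^2)$ and vanishes at $r=t$. Gronwall's lemma gives $|x_r-\bar x_r|\le Ct^2$, and then
\[
 |x_t-\bar x_t|\le\int_0^t|\beta(x_r)-\beta(\bar x_r)|\,\de r\le Ct^3 .
\]
By convexity in $a$, and because $|\bar x_r-x|+|a_r-\bar a|\le Ct$,
\[
 f(x_r,a_r)\ge f(\bar x_r,\bar a)+D_af(x,\bar a)\cdot(a_r-\bar a)-Ct^2 .
\]
The middle term has integral zero over $[0,t]$. Since $\phi$ is $K$-Lipschitz, the cost of $\bar a$ exceeds $Q_t\phi(x)$ by at most $Ct^3$. \qed

\end{document}
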